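# Reachability of the State Covariance up to Rotation Is NP-Hard for Discrete-Time Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Tsiotras described, by explicit matrix inequalities, the terminal state covariances that a discrete-time linear system with additive noise can reach. We show that, unless P = NP, no efficient description exists when only the eigenvalues of the target are prescribed. For a controllable system, the infimum of any one eigenvalue has a closed form. In contrast, bounding the largest and the smallest eigenvalue together is NP-hard, even for time-invariant systems with one input and one noise channel arbitrarily close to the input channel. If the largest eigenvalue must be at most one, the least value of the smallest is NP-hard to approximate within a factor $\exp(n^{1-\eta})$ in dimension $n$, for every fixed $\eta\in(0,1)$. For multi-input time-invariant systems and a horizon of two steps, reachability of a full list of eigenvalues is $\exists\mathbb R$-complete. If the data may be badly scaled, it remains NP-hard when every eigenvalue may overshoot by any prescribed factor. The hardness results carry over to continuous-time systems with piecewise constant coefficients.

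## 1 Introduction

Covariance control began with the assignment of a stationary state covariance [1] and was later extended to steering over a finite horizon [2]. The question of which targets are feasible was settled in discrete time by Liu and Tsiotras [3]. They showed that the reachable set is cut out by one matrix condition per time step, so that a given target can be tested in polynomial time. Subsequent work has treated noise-free continuous-time systems [4] and actuator constraints [5].

In all these results, the orientation of the target is part of the specification. Often only its shape matters. For example, the distribution of the miss distance of a centered Gaussian state depends only on the eigenvalues of its covariance. Morimoto and Kashima [6], motivated by swarm formations, steer toward a covariance given up to rotation, using an iterative local method. It is therefore natural to ask whether the description in [3] can be turned into a description of the reachable *eigenvalues*, as Rosenbrock's theorem does for the closed-loop invariant polynomials of a linear system.

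Matrix analysis gives reasons to expect so. Causality makes the problem a completion problem for a triangular partial matrix. For this pattern, the least norm of a completion is given by Arveson's distance formula [7]. The optimization of any one singular value was treated by Gohberg, Rodman, Shalom, and Woerdeman [8] and by Aguiar, Stošić, and Xavier [9]. Moreover, all singular values of triangular matrices with a given diagonal are described by the Weyl–Horn inequalities [10, 11]. Completion problems are known to be hard for arbitrary patterns [12], but we know of no hardness result for the singular values of triangular completions.

*Contributions:* We show where this line of results ends. All systems below are controllable over the horizon.

First, we record closed-form lower bounds for one eigenvalue and for the determinant, and a description of the reachable spectra for single-input systems whose noise enters through the input channel (Propositions 2 and 3). These adapt the classical results just cited.

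Second, we prove that bounding *two* eigenvalues is NP-hard for single-input time-invariant systems, under an arbitrarily small mismatch between the noise and input channels (Theorem 1). If the bound on the largest eigenvalue is enforced exactly, the optimal smallest eigenvalue is hard to approximate within a nearly exponential factor. It follows that the results of [8, 9] have no efficient extension to two singular values, unless P = NP (Corollary 1).

Third, for multi-input time-invariant systems with horizon two, we show that relaxing every eigenvalue by an arbitrary factor does not remove the hardness, if the data may be badly scaled (Theorem 2). We also show that the exact problem is $\exists\mathbb R$-complete (Theorem 3).

Section 2 states the problems. Sections 3 and 4 treat discrete and continuous time, and Section 5 works out a small example. Auxiliary lemmas are collected in the Appendix.

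## 2 Problem Formulation

Consider the system
$$x_{i+1}=A_ix_i+B_iu_i+D_iw_i,\qquad i=0,\dots,k-1, \tag{1}$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^p$. The initial state has finite covariance. The noise vectors $w_i$ have zero mean and identity covariance, and are independent of each other and of $x_0$. A control is admissible if it has finite expected energy and $u_i$ depends only on $x_0,\dots,x_i$ and on an independent random seed. Such randomization is also used in [3].

Let $\Phi_A(k,i)=A_{k-1}\cdots A_i$, with $\Phi_A(k,k)=I$, and define
$$G(k,i)\triangleq\sum_{j=i+1}^{k}\Phi_A(k,j)B_{j-1}B_{j-1}^{\mathsf T}\Phi_A(k,j)^{\mathsf T},$$
$$C_i\triangleq\sum_{j=i}^{k}\Phi_A(k,j)D_{j-1}D_{j-1}^{\mathsf T}\Phi_A(k,j)^{\mathsf T}.$$
Let $\mathcal N_i\triangleq\ker G(k,i)$, and let $P_i$ be the orthogonal projection onto $\mathcal N_i$. The following assumption is in force throughout.

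**Assumption 1.** $G(k,0)\succ0$.

Thus $\{0\}=\mathcal N_0\subseteq\mathcal N_1\subseteq\dots\subseteq\mathcal N_k=\mathbb R^n$.

For a symmetric matrix $M$, we write $\lambda(M)$ for the vector of eigenvalues $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, and $n_\pm(M)$ for the numbers of positive and negative eigenvalues. The restriction of its quadratic form to a subspace $\mathcal N$, in an orthonormal basis, is $M|_{\mathcal N}$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, norms are Euclidean or spectral, and vector inequalities are entrywise.

Let $\mathcal R_k$ be the set of covariances of $x_k$ under admissible controls, and let $\Lambda_k\triangleq\{\lambda(\Sigma):\Sigma\in\mathcal R_k\}$.

**Problem 1.** Given a nonincreasing vector $\alpha\in\mathbb R^n$, decide whether $\alpha\in\Lambda_k$.

**Problem 2.** When the constraints are feasible, find
$$\beta^\star\triangleq\min\{\lambda_n(\Sigma):\Sigma\in\mathcal R_k,\ \lambda_1(\Sigma)\le1\}.$$

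In complexity statements, all data are rational, the matrices are listed for each time step, and $n$ is part of the input. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

## 3 Discrete-Time Case

Our starting point is the following result.

**Proposition 1** ([3, Theorem 3]). *Under Assumption 1,*
$$\mathcal R_k=\{\Sigma=\Sigma^{\mathsf T}:\ \Sigma|_{\mathcal N_i}\succeq C_i|_{\mathcal N_i},\ i=1,\dots,k\}. \tag{2}$$

Any matrix that dominates an element of $\mathcal R_k$ belongs to $\mathcal R_k$. Hence, for nonincreasing $\alpha$,
$$\alpha\in\Lambda_k\iff\lambda(\Sigma)\le\alpha\ \text{ for some }\Sigma\in\mathcal R_k. \tag{3}$$
In particular, for $\beta\le1$, the vector $(1,\dots,1,\beta)$ is in $\Lambda_k$ if and only if Problem 2 is feasible and $\beta\ge\beta^\star$.

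### 3.1 Cases With a Closed-Form Answer

Fix an orthonormal basis adapted to the subspaces $\mathcal N_i$. Let $S_i$ be the generalized Schur complement of $C_i|_{\mathcal N_{i-1}}$ in $C_i|_{\mathcal N_i}$. An empty matrix has determinant one. Part i) below is the covariance form of the one-singular-value results in [7, 8, 9].

**Proposition 2.** *The following hold.*

*i) For every $j$, $\ \inf_{\Sigma\in\mathcal R_k}\lambda_j(\Sigma)=\max_{i}\lambda_j(P_iC_iP_i)$.*

*ii) $\min_{\Sigma\in\mathcal R_k}\det\Sigma=\prod_{i=1}^k\det S_i$.*

**Proof:** The lower bounds follow from (2), using Cauchy interlacing for i) and the monotonicity of Schur complements for ii).

For the converse, we construct $\Sigma^{(i)}=\Sigma|_{\mathcal N_i}$ by induction on $i$. Partition $C=C_i|_{\mathcal N_i}$ with $C_{11}=C_i|_{\mathcal N_{i-1}}$. Since $C_{i-1}\succeq C_i$, we can write $\Sigma^{(i-1)}=C_{11}+HH^{\mathsf T}$. For any $Y$, the extension
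$$\Sigma^{(i)}=C+\begin{bmatrix}H\\Y\end{bmatrix}\begin{bmatrix}H\\Y\end{bmatrix}^{\mathsf T}$$
satisfies the first $i$ conditions in (2). The choice $Y=C_{21}C_{11}^+H$ makes its Schur complement equal to $S_i$, which proves ii).

For i), let $t$ exceed the right-hand side and not be an eigenvalue of any $C_i|_{\mathcal N_{i-1}}$. Put $R=tI-C$ and $Y=R_{21}R_{11}^{-1}H+Y'$. Computing the inertia of
$$\begin{bmatrix}I&H^{\mathsf T}&Y^{\mathsf T}\\H&R_{11}&R_{12}\\Y&R_{21}&R_{22}\end{bmatrix}$$
by pivoting on $I$, and again by pivoting on $R_{11}$, gives
$$n_-(tI-\Sigma^{(i)})=n_-(R_{11})+n_-\begin{bmatrix}U&Y'^{\mathsf T}\\Y'&V\end{bmatrix},$$
where $U=I-H^{\mathsf T}R_{11}^{-1}H$ and $V=R_{22}-R_{21}R_{11}^{-1}R_{12}$.

Choose $Y'$ to couple negative eigenvectors of $U$ and $V$ in as many pairs as possible, with weights so large that each pair contributes only one negative eigenvalue. The last term is then $\max\{n_-(U),n_-(V)\}$. Therefore
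$$n_-(tI-\Sigma^{(i)})=\max\{n_-(tI-\Sigma^{(i-1)}),\,n_-(R)\}\le j-1$$
by induction, and so $\lambda_j(\Sigma)\le t$. ∎

**Proposition 3.** *Let $p=1$ and $\operatorname{range}D_i\subseteq\operatorname{range}B_i$ for all $i$. Suppose that the $n$ nonempty $S_i$, which are scalars, are positive, and sort them as $\omega_1\ge\dots\ge\omega_n$. Then a positive nonincreasing $\alpha$ is in $\Lambda_k$ if and only if*
$$\alpha_1\cdots\alpha_j\ge\omega_1\cdots\omega_j,\qquad j=1,\dots,n.$$

**Proof:** Here $C_i$ vanishes on $\mathcal N_{i-1}$. Thus (2) says that $\Sigma=LL^{\mathsf T}$, with $L$ lower triangular and with squared diagonal entries at least the corresponding $S_i$. Weyl's inequalities give necessity.

For sufficiency, decrease $\alpha_n$ until the last inequality is an equality. By Horn's theorem [10, 11], these conditions guarantee a real triangular $L$ with singular values $\sqrt{\alpha_j}$ and diagonal entries $\sqrt{S_i}$ in the required order. Now apply (3). ∎

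### 3.2 Reachability With Two Eigenvalue Bounds

The next result shows that Proposition 2 does not extend to two eigenvalues, and that Proposition 3 does not extend to nearly matched noise.

**Theorem 1.** *Fix $\varepsilon,\eta\in(0,1)$. Consider controllable time-invariant systems with one input, one noise channel, horizon $k=n$, and*
$$\|A\|\le1+\varepsilon,\qquad\|B\|=1,\qquad\|D-B\|\le\varepsilon.$$

*i) It is NP-hard to decide whether $(1,\dots,1,\beta)\in\Lambda_n$. This holds even if $\beta\in[\tfrac12,1]$ and all numerators and denominators in the data are bounded by a polynomial in $n$.*

*ii) It is NP-hard to approximate $\beta^\star$ within a factor $\exp(n^{1-\eta})$, even if $0<\beta^\star<1$ is guaranteed.*

The idea is that a delay line with matched noise has exponentially many optimal orientations, which differ by signs. A small mismatch ranks them by the cuts of a graph.

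**Proof:** We reduce from unweighted MAX-CUT [13]. For a graph with vertices $1,\dots,v$ and edge set $E$, let
$$\mu\triangleq\max_{s\in[-1,1]^v}\Big(-\sum_{\{i,j\}\in E}s_is_j\Big)=2\,\mathrm{maxcut}-|E|.$$
The equality holds because a multilinear function attains its maximum at a vertex of the cube.

*Step 1: The system.* Put $\pi_j=j+2vj^2$ and $r=\pi_v$. These numbers form a Sidon set: dividing $\pi_j-\pi_i$ by $2v$, for $i<j$, determines $j-i$ and then $j+i$. Let
$$F\triangleq\{\pi_j-\pi_i:\ \{i,j\}\in E,\ i<j\}\subseteq\{1,\dots,r-1\}.$$
Let $\kappa\ge1$ be an integer and $n=2r\kappa$. Call the indices $2rl+\pi_j$, for $0\le l<\kappa$ and $1\le j\le v$, *active*. They form $\kappa$ copies of the vertex set. Two active indices differ by an element of $F$ exactly when they represent an edge within one copy.

Let $h=1/(c_0r^3)$, where $c_0\ge\max\{100,1/\varepsilon\}$ is a sufficiently large integer constant. All constants in $O(\cdot)$ are absolute, and terms with nonpositive indices are zero. Set $a_i=1-h^2$ for active $i$ and $a_i=1-h^4$ otherwise. With $e_i$ the standard basis, define
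$$m_i\triangleq a_ie_i+h^3\sum_{l\in F}a_{i-l}e_{i-l},$$
$$Ae_1=0,\qquad Ae_i=\frac{a_{i-1}}{a_i}e_{i-1}\ \ (i\ge2),\qquad B=e_n,\qquad D=m_n.$$
This system is controllable and satisfies the norm bounds. Moreover, $\mathcal N_i=\operatorname{span}(e_1,\dots,e_i)$ and $A^{n-j}D=m_j$. Hence
$$C_i|_{\mathcal N_i}=m_im_i^{\mathsf T}+T_iT_i^{\mathsf T},$$
where the columns of $T_i$ are the $m_j$ with $j>i$, truncated to their first $i$ entries. The nonzero entries of $T_i$ lie in its last $r$ rows and first $r$ columns, and are at most $h^3$. Thus $\|T_i\|\le rh^3$.

With $\beta_0\triangleq\prod_ia_i^2$, we will show that
$$\big|\log(\beta_0/\beta^\star)-4\kappa h^5\mu\big|\le\kappa h^5. \tag{4}$$

*Step 2: A change of variables.* Call $y\in\mathbb R^n$ *feasible* if $I-yy^{\mathsf T}\in\mathcal R_n$. By (3), $\beta^\star$ is the minimum of $1-\|y\|^2$ over feasible $y$. Let $y^{(i)}$ consist of the first $i$ entries of $y$, and let $b_i=1-\|y^{(i)}\|^2$, with $b_0=1$. By (2), feasibility means that
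$$y^{(i)}y^{(i)\mathsf T}+m_im_i^{\mathsf T}+T_iT_i^{\mathsf T}\preceq I,\qquad i=1,\dots,n. \tag{5}$$
In particular, the $2\times2$ Gram matrix of $y^{(i)}$ and $m_i$ is at most $I$. So $b_i\ge0$ and
$$(m_i^{\mathsf T}y)^2\le(1-\|m_i\|^2)\,b_i\le(1-a_i^2)\,b_i. \tag{6}$$

We claim that a feasible $y$ has $b_i>0$ and that $\tau_i\triangleq y_i/\sqrt{b_i}$ satisfies $|\tau_i|\le2h$. Suppose that this holds before index $i$. Since $b_{j-1}=b_j(1+\tau_j^2)$, we have $|y_{i-l}|\le3h\sqrt{b_{i-1}}$ for $1\le l\le r$. Then (6) gives
$$a_i|y_i|\le(\sqrt2\,h+3rh^4)\sqrt{b_{i-1}}.$$
Thus $|y_i|\le1.5\,h\sqrt{b_{i-1}}$, and the claim follows for $i$.

Conversely, every $\tau\in[-2h,2h]^n$ determines a vector $y$ through $b_i=\prod_{j\le i}(1+\tau_j^2)^{-1}$ and $y_i=\tau_i\sqrt{b_i}$. For such $\tau$, we have $b_{i-l}/b_i=1+O(rh^2)$ when $0\le l\le r$. Consequently,
$$\frac{m_i^{\mathsf T}y}{a_i\sqrt{b_i}}=\tau_i+\rho_i,\qquad \rho_i=h^3\sum_{l\in F}\tau_{i-l}+O(r^2h^6)=O(rh^4). \tag{7}$$
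Let $g_i\triangleq a_i^{-2}-1$. This equals $2h^2+O(h^4)$ at active indices and lies in $[2h^4,3h^4]$ elsewhere. By (6), every feasible $y$ satisfies
$$(\tau_i+\rho_i)^2\le g_i,\qquad i=1,\dots,n. \tag{8}$$

*Step 3: A sufficient condition.* There is an absolute constant $c_1$ such that $\tau\in[-2h,2h]^n$ is feasible whenever
$$(\tau_i+\rho_i)^2\le g_i-c_1r^2h^6,\qquad i=1,\dots,n. \tag{9}$$
To see this, put $M=[m_i\ \ T_i]$ and $z=M^{\mathsf T}y^{(i)}/\sqrt{b_i}$. Since the inverse of $I-y^{(i)}y^{(i)\mathsf T}$ is $I+y^{(i)}y^{(i)\mathsf T}/b_i$, condition (5) is equivalent to $M^{\mathsf T}M+zz^{\mathsf T}\preceq I$. By (9), the top left entry of this matrix is
$$\|m_i\|^2+a_i^2(\tau_i+\rho_i)^2\le1-a_i^2c_1r^2h^6+rh^6.$$
The last $r$ entries of $y^{(i)}/\sqrt{b_i}$ are $O(h)$, so $\|T_i^{\mathsf T}y^{(i)}\|/\sqrt{b_i}=O(rh^3)$. Hence the rest of the first column has norm $O(rh^3)$, and the remaining diagonal block has norm $O(r^2h^6)$, which is at most $1/2$. Taking a Schur complement proves the assertion for large $c_1$.

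*Step 4: The upper bound in (4).* Define
$$\phi(\tau)\triangleq-\sum_{i}\sum_{l\in F}\tau_i\tau_{i-l}.$$
Let $y$ be feasible. By (8), $\tau_i^2-g_i\le-2\tau_i\rho_i$. Concavity of the logarithm gives
$$\log(1+\tau_i^2)\le\log(1+g_i)-2a_i^2\tau_i\rho_i.$$
Summing and using (7), we obtain
$$\log(\beta_0/b_n)\le2h^3\phi(\tau)+O(nr^2h^7).$$
Also by (8), $|\tau_i|\le\sqrt{g_i}+O(rh^4)$. We can therefore write $\tau_i=\sqrt2\,hs_i+O(h^2)$, where $s\in[-1,1]^n$ vanishes at inactive indices. Then
$$\phi(\tau)=2h^2\phi(s)+O(nrh^3),\qquad\phi(s)\le\kappa\mu.$$
Thus $\log(\beta_0/b_n)\le4\kappa h^5\mu+O(nr^2h^6)$.

*Step 5: The lower bound in (4).* Let $s$ consist of optimal signs on each copy and of zeros elsewhere. Put $d_i=s_i\sum_{l\in F}s_{i-l}$, so that $|d_i|\le r$ and $-\sum_id_i=\kappa\mu$. For an absolute constant $c_2$ to be chosen, define
$$\tau_i^2=g_i-4h^5d_i-c_2r^2h^6.$$
Give $\tau_i$ the sign $s_i$ at active indices and the positive sign elsewhere.

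Once $c_0$ is so large that $c_2r^2h^2\le1$, the right-hand side is positive, $|\tau_i|\le2h$, and $\tau_i=\sqrt2\,hs_i+O(h^2)$ with a constant independent of $c_2$. By (7), $\tau_i\rho_i=2h^5d_i+O(rh^6)$. Hence
$$(\tau_i+\rho_i)^2=g_i-c_2r^2h^6+O(rh^6),$$
and (9) holds for large $c_2$. So $\tau$ is feasible. Moreover,
$$\log(1+\tau_i^2)=\log(1+g_i)-4h^5d_i+O(r^2h^6).$$
Summing gives $\log(\beta_0/b_n)=4\kappa h^5\mu+O(nr^2h^6)$.

Since $nr^2h^6=2\kappa h^5/c_0$, Steps 4 and 5 prove (4) for large $c_0$. Steps 2 and 5 also show that $0<\beta^\star<1$.

*Step 6: Conclusion.* Whether the graph has a cut of a given size is the question whether $\mu\ge\mu_0$ or $\mu\le\mu_0-2$, for a known integer $\mu_0$ with $|\mu_0|\le|E|$. By (4), the two cases give, respectively,
$$\log(\beta_0/\beta^\star)\ge\kappa h^5(4\mu_0-1)\quad\text{and}\quad\log(\beta_0/\beta^\star)\le\kappa h^5(4\mu_0-7).$$
For i), take $\kappa=1$ and let $\beta$ be a multiple of $h^6$ within $h^6$ of $\beta_0\exp(-h^5(4\mu_0-4))$. This number lies in $[\frac12,1]$ and separates the two cases.

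For ii), take $\kappa=(2rh^{-5})^{\lceil1/\eta\rceil}$, which is polynomial in $v$. The gap $6\kappa h^5$ then exceeds $2n^{1-\eta}$. ∎

**Remark 1.** Replacing $A$ by $A+Be_1^{\mathsf T}$ does not change $\mathcal R_n$, because the added term can be absorbed in the control. Thus Theorem 1 also holds with $A$ invertible.

**Corollary 1.** *Given the entries on and above the diagonal of a rational square matrix and a rational $\beta$, it is NP-hard to decide whether some real completion has $\sigma_1\le1$ and $\sigma_n^2\le\beta$.*

**Proof:** Prescribe the upper triangle of $[m_1\ \cdots\ m_n]$. Every completion $M$ has $MM^{\mathsf T}\in\mathcal R_n$ by (2). Conversely, by [3, Theorem 2], each $\Sigma\in\mathcal R_n$ is a sum of positive semi-definite matrices $\Sigma_{n,0},\dots,\Sigma_{n,n}$ with $\Sigma_{n,i}|_{\mathcal N_i}=m_im_i^{\mathsf T}$ for $i\ge1$. Applying Lemma 1 in the Appendix to these terms gives a completion with $MM^{\mathsf T}\preceq\Sigma$. The claim follows from Theorem 1. ∎

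### 3.3 Approximate Reachability of the Eigenvalues

In Theorem 1, the bound on the largest eigenvalue is enforced exactly. We now allow every eigenvalue to overshoot. The NP-complete problem EXACT COVER [13] asks whether $Ms=\mathbf 1$ has a solution $s\in\{0,1\}^v$, for a given $M\in\{0,1\}^{m\times v}$.

**Theorem 2.** *From an instance of EXACT COVER and an integer $\gamma\ge1$ written in binary, one can construct in polynomial time a multi-input time-invariant system with $G(2,0)\succ0$, and a target $\alpha$, such that:*

*i) if the instance is solvable, then $\alpha\in\Lambda_2$;*

*ii) otherwise, $\gamma\alpha\notin\Lambda_2$.*

*The dimension of the system does not depend on $\gamma$.*

Consequently, unless P = NP, no polynomial-time test describes a set between $\Lambda_2$ and $\gamma^{-1}\Lambda_2$ for all such systems. This holds even for $\gamma=2^{n^c}$ with any fixed integer $c$.

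**Proof:** We first encode the instance by singular matrices, as is usual for rank minimization problems [14]. Let $y_j,y_j'$, for $j=1,\dots,v$, be unknown row vectors in $\mathbb R^2$, and let $f_1=(1,0)$ and $f_2=(0,1)$. Let $X_1,\dots,X_N$, with $N=4v+m$, be the $2\times2$ matrices
$$\begin{bmatrix}y_j\\f_1\end{bmatrix},\quad\begin{bmatrix}y_j'\\f_2\end{bmatrix},\quad\begin{bmatrix}y_j+y_j'-f_2\\f_1-f_2\end{bmatrix},\quad\begin{bmatrix}y_j\\y_j'\end{bmatrix},\quad\begin{bmatrix}\sum_jM_{ij}y_j-f_1\\f_2\end{bmatrix}.$$
If $s$ is a solution, then $y_j=s_jf_1$ and $y_j'=(1-s_j)f_2$ make every $X_l$ singular, with norm at most 2.

Conversely, suppose that $|\det X_l|\le\delta\triangleq(10N)^{-2}$ for all $l$. Let $s_j$ be the first entry of $y_j$ and $s_j'$ the second entry of $y_j'$. The other two entries are at most $\delta$ in modulus, so $|s_j+s_j'-1|\le3\delta$ and $|s_js_j'|\le2\delta$. Hence $s_j$ is within $5\sqrt\delta=1/(2N)$ of $\{0,1\}$. Since $|\sum_jM_{ij}s_j-1|\le\delta$, rounding gives a solution.

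Next, put $R=1700\gamma N^2$, $\Omega=R^{4N+6}$, and $\omega_t=\Omega^{2N-t}$. For $t=0,\dots,2N$, define
$$\zeta_t\triangleq\begin{cases}R^tX_{(t+1)/2},&t\text{ odd},\\R^tI_2,&t\text{ even},\end{cases}\qquad\Gamma_t\triangleq\sum_{l=0}^t\zeta_l^{\mathsf T}\zeta_l.$$
Let $W=\operatorname{blkdiag}[\omega_1I_2,\dots,\omega_{2N}I_2]$, and let $Z$ be the stack of the blocks $\sqrt{\omega_t}\,\zeta_t$ for $t=1,\dots,2N$. Then $Z=Z_0+JY$, where $Z_0$ and $J$ are integer matrices and $Y$ is the stack of the unknown rows. Define the nonincreasing target
$$(\alpha_{2t-1},\alpha_{2t})\triangleq\begin{cases}(9R^2\omega_t,\ 2\omega_t),&t\text{ odd},\\(3R^4\omega_t,\ 3R^4\omega_t),&t\text{ even}.\end{cases}$$
All these numbers have polynomially many digits. By Lemma 4 in the Appendix, it suffices to show that a solvable instance gives $\lambda(W+ZZ^{\mathsf T})\le\alpha$ for some $Y$, and that $\lambda(W+ZZ^{\mathsf T})\le\gamma\alpha$ forces solvability.

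For $2\le\nu\le\Omega/2$, exactly $2t-2$ eigenvalues of $W$ exceed $\nu\omega_t$. By Lemma 2, for $j=1,2$,
$$\lambda_{2t-2+j}(W+ZZ^{\mathsf T})\le\nu\omega_t\iff n_-(\Psi)\le j-1, \tag{10}$$
where
$$\Psi=I+\sum_{l=1}^{2N}\frac{\omega_l}{\omega_l-\nu\omega_t}\,\zeta_l^{\mathsf T}\zeta_l.$$
The coefficients lie in $[1,2]$ for $l<t$ and in $[-1/\Omega,0]$ for $l>t$. The coefficient for $l=t$ is $-1/(\nu-1)$.

Suppose that the instance is solvable, and choose $Y$ as above. The terms with $l>t$ have total norm at most $8NR^{4N}/\Omega\le1/2$. Therefore
$$\Psi\succeq\tfrac12\Gamma_{t-1}-\frac{\zeta_t^{\mathsf T}\zeta_t}{\nu-1}.$$
For odd $t$, we have $\Gamma_{t-1}\succeq R^{2t-2}I$, $\|\zeta_t\|^2\le4R^{2t}$, and $\operatorname{rank}\zeta_t\le1$. So $\Psi\succeq0$ for $\nu=9R^2$, and $n_-(\Psi)\le1$ for $\nu=2$. For even $t$, we have $\Gamma_{t-1}\succeq R^{2t-4}I$, so $\Psi\succeq0$ for $\nu=3R^4$. By (10), $\lambda(W+ZZ^{\mathsf T})\le\alpha$.

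Conversely, suppose that $\lambda(W+ZZ^{\mathsf T})\le\gamma\alpha$. For every $Y$,
$$\Psi\preceq2\Gamma_{t-1}-\zeta_t^{\mathsf T}\zeta_t/\nu.$$
Hence the left side of (10) implies $\sigma_j(\zeta_t)^2\le2\nu\|\Gamma_{t-1}\|$. We may apply this with $\nu=9\gamma R^2$ and $\nu=2\gamma$. If $t$ is odd and $\|\Gamma_{t-1}\|\le2R^{2t-2}$, which holds for $t=1$, we get
$$\sigma_1(\zeta_t)^2\le36\gamma R^{2t},\qquad\sigma_2(\zeta_t)^2\le8\gamma R^{2t-2}.$$
It follows that
$$|\det X_{(t+1)/2}|\le17\gamma/R=\delta,$$
$$\|\Gamma_{t+1}\|\le2R^{2t-2}+36\gamma R^{2t}+R^{2t+2}\le2R^{2t+2}.$$
By induction, all the determinants are at most $\delta$ in modulus. Thus the instance is solvable. ∎

**Remark 2.** The targets in this proof are badly scaled, and some spread is unavoidable. If $\alpha_1\le\gamma\alpha_n$, then testing whether $\alpha_1I\in\mathcal R_k$ distinguishes $\alpha\in\Lambda_k$ from $\gamma\alpha\notin\Lambda_k$.

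### 3.4 Exact Reachability of the Eigenvalues

**Theorem 3.** *Problem 1 is $\exists\mathbb R$-complete. Hardness holds for multi-input time-invariant systems with $k=2$.*

**Proof:** For membership, use (2) with $\Sigma=U\operatorname{diag}(\alpha)U^{\mathsf T}$ and $U^{\mathsf T}U=I$. Express each matrix inequality in a rational basis of $\mathcal N_i$, and write its slack as $H_iH_i^{\mathsf T}$.

For hardness, we use the theorem of [15] that it is $\exists\mathbb R$-complete to decide the solvability, in variables belonging to $[\frac12,2]$, of equations of the forms $x=1$, $x+y=z$, and $xy=1$. Collect the variables in a vector $y$, and put $\xi=(1,y)$. The equations and the bounds can be written as
$$1+\xi^{\mathsf T}Q_j\xi\ge0,\qquad j=1,\dots,m, \tag{11}$$
with rational symmetric $Q_j$. We realize these conditions as sign conditions on a secular function.

Let $t_j=m+1-j$ and $\delta=1/(16m)$, and choose a rational $c>2\max_j\|Q_j\|$. Define
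$$H(t)\triangleq\sum_{l=1}^m\left(\frac{\delta(cI+X_l)}{t_l+\delta-t}+\frac{\delta cI}{t_l-\delta-t}\right),$$
where the symmetric matrices $X_l$ are chosen so that $H(t_j)=Q_j$ for all $j$.

In the $j$th equation, the term with $l=j$ equals $X_j$. For $l\ne j$, each coefficient $\delta/(t_l\pm\delta-t_j)$ has modulus at most $2\delta$. The linear system for the $X_l$ is thus strictly diagonally dominant and has a unique rational solution. With $x=\max_l\|X_l\|$, we get $x\le c/2+x/8+c/4$, so $x<c$. All numerators in $H$ are therefore positive definite.

By Lemma 3, each numerator is a sum of polynomially many matrices $\ell\ell^{\mathsf T}$ with rational $\ell$. For each such term, create a coordinate $z_i=\ell^{\mathsf T}\xi$, and let $\omega_i>0$ be the corresponding pole. With $W=\operatorname{diag}(\omega_1,\dots,\omega_n)$, the vector $z$ has the form $z_0+Jy$, and
$$1+z^{\mathsf T}(W-t_jI)^{-1}z=1+\xi^{\mathsf T}Q_j\xi.$$
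Let $n_j$ be the number of indices $i$ with $\omega_i>t_j$, so that $0<n_1<\dots<n_m<n_{m+1}\triangleq n$. By Lemma 2, the $j$th condition in (11) is equivalent to $\lambda_{n_j+1}(W+zz^{\mathsf T})\le t_j$.

Set $\alpha_i=t_j$ for $n_j<i\le n_{j+1}$. For $i\le n_1$, let $\alpha_i$ be a common rational upper bound for $\|W\|+\|z\|^2$ over all $y$ with entries in $[\frac12,2]$. Then $y$ satisfies (11) if and only if $\lambda(W+zz^{\mathsf T})\le\alpha$. Lemma 4 completes the reduction. ∎

## 4 Continuous-Time Case

Consider
$$\mathrm dx=A(t)x\,\mathrm dt+B(t)u\,\mathrm dt+D(t)\,\mathrm dw,\qquad0\le t\le T, \tag{12}$$
with $w$ a standard Brownian motion independent of $x(0)$. Controls are causal, have finite expected energy, and may be randomized. If the coefficients are constant and $(A,B)$ is controllable, every positive definite covariance is reachable from every positive definite one [3, Theorem 7]. For time-varying coefficients, the discrete-time obstructions return.

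**Corollary 2.** *The three hardness results hold for (12) with $A(t)\equiv0$, piecewise constant rational $B(t)$ and $D(t)$, and a positive definite reachability Gramian on $[0,T]$. That is, Problem 1 is $\exists\mathbb R$-hard, it is NP-hard up to any factor $\gamma$ as in Theorem 2, and $\beta^\star$ is NP-hard to approximate within $\exp(n^{1-\eta})$. For the last claim, one input and one noise channel suffice.*

**Proof:** Given (1), let $\bar B_i=\Phi_A(k,i+1)B_i$, $\bar D_i=\Phi_A(k,i+1)D_i$, and $T=2k$. Set
$$(B(t),D(t))=\begin{cases}(\bar B_i,0),&t\in[2i,2i+1),\\(0,\bar D_i),&t\in[2i+1,2i+2).\end{cases}$$
The reachability Gramian on $[0,T]$ is $G(k,0)$. We show that the reachable set is $\mathcal R_k$.

For $c\in\mathcal N_i$, we have $c^{\mathsf T}\bar B_j=0$ for $j\ge i$. Thus $c^{\mathsf T}x(T)$ is $c^{\mathsf T}x(2i-1)$ plus independent noise of variance $c^{\mathsf T}C_ic$. So every reachable covariance satisfies (2).

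Conversely, under controls that are constant on each $[2i,2i+1)$, the samples $x(2i)$ obey (1) with coefficients $(I,\bar B_i,\bar D_i)$. This system has the same $\mathcal N_i$ and $C_i$, so it reaches all of $\mathcal R_k$ by Proposition 1. ∎

## 5 Numerical Example

The mechanism behind Theorem 1 is visible in two dimensions. Let $k=2$ and
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad D=\begin{bmatrix}\delta\\1\end{bmatrix}.$$
By (2) and Lemma 1, the reachable covariances are the matrices that dominate $M(y)M(y)^{\mathsf T}$ for some real $y$, where
$$M(y)=\begin{bmatrix}1&\delta\\y&1\end{bmatrix}.$$
For $\delta y\le1$, the singular values of $M(y)$ are
$$\tfrac12\Big(\sqrt{4+(y-\delta)^2}\pm|y+\delta|\Big).$$

We minimize $\lambda_2$ subject to $\lambda_1\le4$. For matched noise, $\delta=0$, the constraint is $|y|\le3/2$. Both endpoints give $\lambda_2=1/4$, in agreement with Proposition 3.

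For $\delta=1/2$, the constraint is $-8/5\le y\le4/3$. Both endpoints are still local minimizers, but they now give $\lambda_2=81/100$ and $\lambda_2=1/36$. Proposition 2 gives only the separate sharp bounds $\lambda_1\ge5/4$ and $\lambda_2\ge0$. In the proof of Theorem 1, each vertex of the graph contributes one such binary choice, and the edges couple the choices.

## 6 Concluding Remarks

The matrix inequalities of [3] decide reachability when the whole target is given, and they yield sharp bounds for one eigenvalue and for the determinant. Unless P = NP, they cannot be extended to an efficient test for two eigenvalues, even with a single input. With several inputs and unrestricted scaling, they cannot be extended to an efficient approximate test for the full spectrum either.

We have not determined whether the hardness in Theorem 2 persists with a single input. Another question is whether a constant-factor approximation is possible when the system data and the target are all polynomially scaled.

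## Appendix

The first three lemmas are standard.

**Lemma 1.** *Let $X\succeq0$ and $X|_{\mathcal N}\succeq(Z_0Z_0^{\mathsf T})|_{\mathcal N}$. Then there is a matrix $Z$ with $ZZ^{\mathsf T}\preceq X$ and $\operatorname{range}(Z-Z_0)\subseteq\mathcal N^\perp$.*

**Proof:** The map $X^{1/2}c\mapsto Z_0^{\mathsf T}c$, for $c\in\mathcal N$, is a well-defined contraction. Extend it by zero on the orthogonal complement of its domain to a contraction $Q$, and put $Z^{\mathsf T}=QX^{1/2}$. ∎

**Lemma 2.** *Let $W$ be symmetric, let $t$ not be an eigenvalue of $W$, and let exactly $l$ eigenvalues of $W$ exceed $t$. Then, for $j\ge1$,*
$$\lambda_{l+j}(W+ZZ^{\mathsf T})\le t\iff n_-\big(I+Z^{\mathsf T}(W-tI)^{-1}Z\big)\le j-1.$$

**Proof:** Count the positive eigenvalues of $\begin{bmatrix}W-tI&Z\\Z^{\mathsf T}&-I\end{bmatrix}$ by pivoting on each diagonal block. This gives
$$n_+(W+ZZ^{\mathsf T}-tI)=l+n_-\big(I+Z^{\mathsf T}(W-tI)^{-1}Z\big).\qquad∎$$

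**Lemma 3.** *A rational matrix $W\succ0$ can be factored in polynomial time as $LL^{\mathsf T}$, with $L$ rational and possibly rectangular.*

**Proof:** By symmetric Gaussian elimination, it suffices to treat a positive rational number $a/b=ab/b^2$. Expand $ab$ in binary. Each power of two is a square or a sum of two equal squares. ∎

**Lemma 4.** *Let $W\succ0$, $Z_0$, and $J$ be rational matrices with $n$ rows, and let $\alpha\in\mathbb Q^n$ be positive and nonincreasing. Let $\tilde\alpha$ be $\alpha$ followed by $n$ copies of $\alpha_n$. One can construct in polynomial time a time-invariant system of dimension $2n$ with $G(2,0)\succ0$ such that, for every $\gamma\ge1$,*
$$\gamma\tilde\alpha\in\Lambda_2\iff\lambda(W+ZZ^{\mathsf T})\le\gamma\alpha\ \text{ for some }Z=Z_0+JY.$$

**Proof:** Write $W=LL^{\mathsf T}$ by Lemma 3, and choose a positive integer $\theta$ with $\|Z_0\|^2\le\theta^2\alpha_n$. Let
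$$A=\begin{bmatrix}0&\theta I\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}J&0\\0&I\end{bmatrix},\qquad D=\begin{bmatrix}L&0\\0&Z_0/\theta\end{bmatrix}.$$
Then $[B\ \ AB]$ has full row rank, $\mathcal N_1=(\operatorname{range}J)^\perp\times\{0\}$, and
$$C_2=\operatorname{blkdiag}[W,\ Z_0Z_0^{\mathsf T}/\theta^2],\qquad C_1=C_2+\operatorname{blkdiag}[Z_0Z_0^{\mathsf T},\ 0].$$

If $Z$ is as in the statement, then $\operatorname{blkdiag}[W+ZZ^{\mathsf T},\ Z_0Z_0^{\mathsf T}/\theta^2]$ satisfies (2), and its eigenvalues are at most $\gamma\tilde\alpha$. By (3), $\gamma\tilde\alpha\in\Lambda_2$.

Conversely, let $\Sigma\in\mathcal R_2$ have eigenvalues $\gamma\tilde\alpha$, and let $\Sigma_{11}$ be its leading $n\times n$ block. By (2), Lemma 1 applies to $X=\Sigma_{11}-W$ and $\mathcal N=(\operatorname{range}J)^\perp$. It gives $Z=Z_0+JY$ with $W+ZZ^{\mathsf T}\preceq\Sigma_{11}$. By Cauchy interlacing, $\lambda(\Sigma_{11})\le\gamma\alpha$. ∎
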